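# Transposition symmetry decides the bulk statistics of mean-field complex Gaussian matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hamazaki, Kawabata, Kura and Ueda conjectured that transposition is the only symmetry that changes the local bulk statistics of a non-Hermitian random matrix. We prove a theorem of this kind in which no list of symmetries is given in advance. Let $H$ be an $N\times N$ matrix that depends complex-linearly on independent complex Gaussian variables. We assume that the ensemble is isotropic and of mean-field type, has no approximate conserved quantity, and has no weakly broken transposition symmetry. Then, near every nonzero point of the open unit disc, the rescaled eigenvalues converge to one of three point processes. The limit is that of class A, AI$^\dagger$ or AII$^\dagger$ according as $H\mathcal C=\mathcal CH^T$ has no nonzero deterministic solution, a symmetric one, or an antisymmetric one. In particular, any fixed fraction below one half of the degrees of freedom of a Ginibre matrix can be removed by complex-linear constraints that preserve isotropy, without changing its bulk statistics. One half is sharp. We also prove the eightfold periodicity of the level statistics of the non-Hermitian SYK model, for even interaction order close to half the number of fermions.

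## I. Introduction

Dyson's threefold way [1] has an algebraic part and a statistical part. An irreducible family of Hermitian matrices is of real, complex or quaternionic type, and this type is expected to determine the local eigenvalue statistics. For non-Hermitian matrices the algebra is richer, with 38 symmetry classes [2]. Hamazaki, Kawabata, Kura and Ueda [3] nevertheless observed only three spacing distributions in the bulk: Ginibre's [4] (class A), and those of complex symmetric (AI$^\dagger$) and complex self-dual (AII$^\dagger$) matrices. They conjectured that no symmetry other than transposition matters, and they found the same three distributions in spin chains.

The last observation calls for more than a check of the 38 classes. A many-body Hamiltonian ranges over a small linear subspace of its symmetry class, and its entries are strongly dependent. One wants to know why none of these further constraints produces a fourth distribution.

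Bulk universality in class A is known for matrices with independent entries [5,6]. For entries with decaying correlations a local circular law is known [7]. For the transposition classes there are exact finite-size formulas [8,9] and replica calculations [10]. The three classes have been seen numerically in the non-Hermitian Sachdev-Ye-Kitaev (SYK) model [11]. We know of no earlier published proof of bulk universality for non-Hermitian matrices with a general covariance.

We give such a proof for the Gaussian ensembles defined in Sec. II. The results are collected in Table I. Neither independence nor decay of correlations is required, and the number of random parameters can be as small as $N(\log N)^C$.

**Table I.** Limits at points $0<|z|<1$. All couplings are centred complex Gaussians.

| Ensemble | Restriction | Limit |
|---|---|---|
| General covariance | (H1)–(H5) of Sec. II | A, AI$^\dagger$ or AII$^\dagger$, by transposition type |
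| Standard Gaussian on a subspace | isotropic, dimension $\ge(\frac12+c)N^2$ | A |
| $q$-body model of $n$ spins | $q/n$ near $3/4$ | A for odd $q$; otherwise AI$^\dagger$ ($n$ even) or AII$^\dagger$ ($n$ odd) |
| SYK, $n$ Majorana fermions | $q$ even, $q/n$ near $1/2$ | for $q\equiv0$ mod 4: AI$^\dagger$, A, AII$^\dagger$, A as $n\equiv0,2,4,6$ mod 8; otherwise A |

The proof has three steps.

1. On the vectors that $H-z$ nearly annihilates, the covariance of $H$ is close to that of a standard ensemble. This uses intrinsic freeness [12] and a volume estimate. Treating almost-eigenvectors by entropy is an idea of Backhausz and Szegedy [13].
2. A $k\times k$ compression of the resolvent, viewed as a curve in a Grassmannian, has a limit law invariant under a compact group. Invariance at one spectral point is familiar for Hermitian matrices [14]. Related Hermitian work derives universality from loop equations [15].
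3. For large $k$ the curve is nearly straight, and this determines the law of its poles. The resulting determinant series was introduced for class A by Vianna [16], in a study of ratios of independent matrices.

Section II states the assumptions and Sec. III the main theorem. Section IV derives the theorem from three propositions, which are proved in the appendices. Section V treats many-body models, and Sec. VI lists what remains open.

## II. Gaussian ensembles with linear constraints

### A. Assumptions

We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_p$ for Schatten norms, and $\langle B\rangle=N^{-1}\operatorname{Tr}B$. Let

$$H=\sum_\alpha g_\alpha A_\alpha, \tag{1}$$

where the $A_\alpha$ are deterministic $N\times N$ matrices and the $g_\alpha$ are independent standard complex Gaussians. Let $a$ be a large universal constant, fixed by the proof. For some $\Lambda=\Lambda_N\ge\log N$, and with $\mathsf v=\Lambda^{-a}$, we assume:

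- **(H1)** $\mathbb EHH^\dagger=\mathbb EH^\dagger H=1$.
- **(H2)** $\mathbb E|u^\dagger Hv|^2\le\Lambda/N$ for all unit vectors $u,v$.
- **(H3)** $\mathbb E|\operatorname{Tr}BH|^2\le\mathsf v^2\|B\|_2^2$ for all $B$.
- **(H4)** $\mathbb E\|HB-BH\|_2^2\ge\Lambda^{-1}\|B\|_2^2$ for all traceless $B$.
- **(H5)** The minimum of $\mathbb E\|HB-BH^T\|_2^2$ over $\|B\|_2=1$ is either zero or at least $\Lambda^{-1}$.

Condition (H1) is isotropy, and (H2), (H3) are the mean-field conditions. Condition (H4) excludes approximate conserved quantities. Condition (H5) excludes a weakly broken transposition symmetry, for which a crossover is expected. Summing (H3) over an orthonormal basis gives $\Lambda^{2a}\le N$.

### B. The three types

If $H$ and $H'$ are of the form (1) and satisfy (H1), then

$$\mathbb E\|HB-BH'\|_2^2=2\|B\|_2^2-2\operatorname{Re}\mathbb E\operatorname{Tr}(B^\dagger H^\dagger BH')=\mathbb E\|H'B^\dagger-B^\dagger H\|_2^2. \tag{2}$$

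Suppose that $H\mathcal C=\mathcal CH^T$ almost surely for some deterministic $\mathcal C\neq0$. By (2), $\mathcal C\mathcal C^\dagger$ commutes with $H$, so (H4) lets us take $\mathcal C$ unitary. The matrix $\mathcal C^T$ solves the same equation. Hence (H4) also gives $\mathcal C^T=\varepsilon\mathcal C$ with $\varepsilon=\pm1$.

We say that $H$ has *type* $\beta=1$ if $\varepsilon=1$, and type $\beta=4$ if $\varepsilon=-1$. If there is no solution, the type is $\beta=2$, and we put $\varepsilon=0$ and $\mathcal C=1$. In every case we write $B^\sharp=\mathcal CB^T\mathcal C^{-1}$.

The Ginibre, complex symmetric and self-dual Gaussian ensembles have $\mathbb EHBH^\dagger=(\operatorname{Tr}B+\varepsilon B^\sharp)/(N+\varepsilon)$. They satisfy (H1)–(H5) with $\Lambda=\log N$, and their types are $2$, $1$ and $4$.

## III. Local statistics in the bulk

### A. Three point processes

Let $\mathcal M_k$ be the space of complex $k\times k$ matrices that are symmetric ($\beta=1$), arbitrary ($\beta=2$), or antisymmetric ($\beta=4$, $k$ even). Let $\mu_k$ be the probability measure on $\mathcal M_k$ with density proportional to $\det(1+Z^\dagger Z)^{-e}$, where $e=k+1$, $2k$, $k-1$ respectively.

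Let $\lambda_1\ge\lambda_2\ge\cdots$ be the limit in law in $\ell^2$, as $k\to\infty$, of the singular values of $Z/k$ under $\mu_k$. For $\beta=4$ each degenerate pair is listed once. Put $X_n=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$ for $\beta=1,2$, and $X_n=\bigoplus_{j\le n}\lambda_j\,i\sigma^y$ for $\beta=4$.

Let $G$ be an independent infinite complex Gaussian matrix with the symmetry of $\mathcal M_k$. Its independent entries have variance 1, except that the diagonal has variance 2 when $\beta=1$. Let $G_n$ be its corner of the same size as $X_n$. Define

$$f_\beta(\zeta)=\lim_{n\to\infty}\det(1-\zeta X_nG_n), \tag{3}$$

locally uniformly in probability. Both limits are shown to exist in Sec. IV. Let $\Pi_\beta$ be the point process of zeros of $f_\beta$, counted with multiplicity.

### B. Main theorem

**Theorem.** *Let $H$ satisfy (H1)–(H5) and have type $\beta$, along a sequence $N\to\infty$. Let $z=z_N$ stay in a compact subset of $\{0<|z|<1\}$, and let $E_j$ be the eigenvalues of $H$. Then*

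$$\Xi_N=\sum_j\delta_{\sqrt N(E_j-z)}$$

*converges in law to $\Pi_\beta$ in the vague topology. The process $\Pi_\beta$ is translation invariant with intensity $1/\pi$, and the mean measure of $\Xi_N$ converges to that of $\Pi_\beta$.*

Applying the theorem to the standard ensembles identifies $\Pi_2$ as the Ginibre process, and $\Pi_1,\Pi_4$ as the bulk limits of classes AI$^\dagger$ and AII$^\dagger$. Appendix D shows that the three laws are distinct. Thus, under (H1)–(H5), the limit is Ginibre's if and only if there is no transposition symmetry.

### C. Spacings and the number of constraints

Let $d_j$ be the distance from $E_j$ to its nearest neighbour. For $\beta=4$ we first halve all multiplicities, which are even.

**Corollary 1.** *Under the assumptions of the theorem, the mean empirical distribution of the $\sqrt N d_j$ converges to the nearest-neighbour distribution of a typical point of $\Pi_\beta$.*

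*Proof.* Local counts converge in law and in mean, so they are uniformly integrable. Hence $\mathbb E\sum_j\varphi(\sqrt N(E_j-z))\psi(\sqrt Nd_j)$ converges for continuous compactly supported $\varphi,\psi$, uniformly for $z$ in compact subsets of the punctured disc. Integrate over $z$. Since the intensity is $1/\pi$, such subsets carry all but an arbitrarily small fraction of the eigenvalues. ∎

**Corollary 2.** *Fix $c>0$. Let $H$ be $\sqrt{N/d}$ times the standard Gaussian on a complex subspace $V$ of $N\times N$ matrices, of dimension $d\ge(\frac12+c)N^2$. If (H1) holds, then the conclusion of the theorem holds with the Ginibre process as limit.*

Symmetric matrices show that $\frac12$ cannot be lowered.

*Proof.* Take $\Lambda=\log N$. The covariance operator has norm at most $2/N$, which gives (H2) and (H3).

The map $B\mapsto\mathbb EHBH^\dagger$ has squared Hilbert-Schmidt norm $N^2/d\le2-c'$. Both it and its adjoint fix the identity. Its norm on traceless matrices is therefore at most $\sqrt{1-c'}$, and (2) gives (H4).

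For $\|B\|_2=1$, the operator $\mathcal T(A)=BA^TB^\dagger$ has trace norm $\|B\|_1^2\le N$, and its trace has modulus at most 1. So the positive part of $\operatorname{Re}\mathcal T$ has trace at most $(N+1)/2$. Hence $\operatorname{Re}\mathbb E\operatorname{Tr}(H^\dagger\mathcal T(H))\le N(N+1)/(2d)\le1-c'$. By (2), (H5) holds and $\beta=2$. ∎

## IV. Reduction to small matrices

### A. Three estimates

Constants $C,c$ may depend on the compact set containing $z$ and on fixed test data. Exponents of $\Lambda$ are universal. Put $Y=H-z$, $t=|z|^2$ and $m_*=\sqrt{1-t}$. We compare the two forms

$$\Gamma(B,B')=\mathbb E\big[\operatorname{Tr}(BH)\overline{\operatorname{Tr}(B'H)}\big],\qquad \Gamma_\beta(B,B')=\frac1N\operatorname{Tr}\big[(B+\varepsilon^2B^\sharp)B'^\dagger\big].$$

These are deterministic forms, which will be evaluated at random arguments. For $\eta_0>0$ let

$$\omega=(1+YY^\dagger/\eta_0^2)^{1/2},\qquad\tilde\omega=(1+Y^\dagger Y/\eta_0^2)^{1/2},\qquad\|B\|_\omega=\|\tilde\omega B\omega\|_1 .$$

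**Proposition 1.** *Let $\delta=\Lambda^{-6}$. There is a universal $b\ge8$ such that, with $\eta_0=\Lambda^{-b}$ and $a$ large enough, the bounds*

$$|\Gamma(B,B')-\Gamma_\beta(B,B')|\le\frac\delta N\|B\|_\omega\|B'\|_\omega,\qquad|\operatorname{Tr}B|\le\delta\|B\|_\omega \tag{4}$$

*hold for all $B,B'$ on an event $\Omega$ of probability at least $1-e^{-\sqrt N}$. The same event serves all points within distance $\eta_0$ of $z$.*

For $\eta>0$ define

$$P=\frac{\eta}{YY^\dagger+\eta^2},\qquad\tilde P=\frac{\eta}{Y^\dagger Y+\eta^2},\qquad R=\frac{Y^\dagger P}{\eta},$$

$$m=\langle P\rangle,\qquad\rho=\langle P\tilde P\rangle,\qquad J=N^{-2}\operatorname{Tr}(P\tilde P)^2 .$$

**Proposition 2.** *We have $\mathbb E[1_\Omega m^2]\le C$ for every $\eta>0$. For $1/N\le\eta\le\eta_1:=\eta_0^2$,*

$$\mathbb E\big[(m-m_*)^2+(\rho-1)^2+J\big]\le C(N\eta)^{-1/2}+o(1).$$

*Both bounds are uniform over points within distance $\eta_0$ of $z$.*

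Consider the rescaled resolvent

$$F(\zeta)=\frac1{Nm_*}\big(Y-\zeta/\sqrt N\big)^{-1}.$$

The number of its singular values above $1/\kappa$ is at most $2\kappa m/m_*$, where $m$ is taken at $z+\zeta/\sqrt N$ and $\eta=\kappa/(Nm_*)$. This number is an integer, so its mean on $\Omega$ is at most $C\min(\kappa^2,\kappa,N)$. Therefore, for bounded $\zeta$,

$$\mathbb E\,1_\Omega\|F(\zeta)\|_{3/2}^{3/2}\le C,\qquad\mathbb E\,1_\Omega\|F(\zeta)\|_1\le C\log N. \tag{5}$$

Let $y$ be an $N\times k$ standard complex Gaussian matrix independent of $H$. Let $x$ be an independent copy if $\beta=2$, and $x=\mathcal Cy$ otherwise. Our small matrix is $y^TF(\zeta)x\in\mathcal M_k$.

We recall some classical geometry [17]. Taking graphs embeds $\mathcal M_k$ as a dense chart in a Lagrangian, ordinary or orthogonal Grassmannian. The compact group $\mathsf G_k=Sp(k)$, $SU(2k)$ or $SO(2k)$ acts transitively by linear fractional maps, with invariant measure $\mu_k$. The action is generated by the vector fields $W^\dagger+ZWZ$ with $W\in\mathcal M_k$. The stabilizer of $0$ acts by *rotations* $Z\mapsto UZU'$, where $U,U'$ are unitary and $U'=U^T$ if $\beta\ne2$.

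**Proposition 3.** *For fixed $k$ and $\zeta_1,\dots,\zeta_n$, the tuple $(y^TF(\zeta_l)x)_{l\le n}$ is tight. Each of its limit laws is invariant under the diagonal action of $\mathsf G_k$.*

These propositions are proved in Appendices A, B and C. The rest of this section deduces the theorem.

### B. The resolvent as a holomorphic curve

For a meromorphic matrix function $Z$, set

$$T[Z]=(1+ZZ^\dagger)^{-1/2}Z'(1+Z^\dagger Z)^{-1/2},$$

$$\ell[Z]=\log\det(1+Z^\dagger Z),\qquad\mathsf n[Z]=\operatorname{Tr}\frac{Z^\dagger Z}{1+Z^\dagger Z}.$$

Let $\mathcal P[Z]$ count the poles, each with the largest order it has in a minor of $Z$. Since $\det(1+Z^\dagger Z)$ is the sum of the squared moduli of all minors, the Poincaré-Lelong formula gives

$$\pi\mathcal P[Z]=\|T[Z]\|_2^2-\partial_\zeta\partial_{\bar\zeta}\,\ell[Z]. \tag{6}$$

With $\eta=\kappa/(Nm_*)$, the matrix $T[\kappa F]$ equals $P^{1/2}\tilde P^{1/2}/\sqrt N$ up to unitary factors. Thus

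$$\mathcal P[\kappa F]=\Xi_N,\quad\|T[\kappa F]\|_2^2=\rho,\quad\|T[\kappa F]\|_4^4=J,\quad\mathsf n[\kappa F]=\frac{\kappa m}{m_*},\quad\ell[\kappa F]=2N\!\int_0^\eta\! m\,d\eta'. \tag{7}$$

**Lemma 1.** *Let $\|B\|_{3/2},\|B'\|_{3/2}\le r$. As $k\to\infty$, uniformly in $N$, the pair $(y^TBx/k,\,y^TB'x/k)$ is within $o(1)$ in probability, in $\|\cdot\|_2$, of a pair $(UBU',UB'U')$. Here $U,U'$ are unitary and matrices are padded with zeros. Also $\mathbb E\|y^TBx/k\|_{3/2}\le Cr$.*

*Proof.* We have $\mathbb E\|y^TBx/k\|_p^p\le2\|B\|_p^p$ for $p=1,2$. Interpolation gives the last claim. Deleting the singular values below $\tau$ leaves rank at most $(r/\tau)^{3/2}$, and a remainder of squared norm at most $\tau^{1/2}r^{3/2}$. By the case $p=2$ we may thus assume bounded rank. On a subspace of bounded dimension, $y^T/\sqrt k$ and $x^\dagger/\sqrt k$ are nearly isometric by the law of large numbers. ∎

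By Proposition 3, $y^TF(\zeta)x$ converges in law to $\mu_k$ for each $\zeta$. Lemma 1 and (5) then show that the laws of the singular values of $Z/k$ under $\mu_k$ form a Cauchy sequence of laws on $\ell^2$, with tight $\ell^{3/2}$ norms. This constructs $(\lambda_i)$. It also shows that the singular values of $F(\zeta)$ have the same limit for every $\zeta$.

By (7) and Proposition 2, $1_\Omega\ell[\kappa F(\zeta)]$ has bounded second moment. Its mean therefore tends to a constant independent of $\zeta$. Take expectations in (6), let $N\to\infty$, and then let $\kappa\to\infty$. For $\varphi\in C_c^\infty$ we obtain

$$\mathbb E\,\Xi_N(\varphi)\to\frac1\pi\int\varphi. \tag{8}$$

Next fix a disc, and let $p_N$ be the monic polynomial whose zeros are the points of $\Xi_N$ in it. Its degree is tight, and $p_NF$ is holomorphic in the disc. By (5) and subharmonicity of $\log\|p_NF\|_{3/2}$, the supremum of $\|p_NF\|_{3/2}$ on a smaller disc is tight. The same argument applies to $p_Ny^TFx$.

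We may therefore pass to a subsequence and a Skorokhod representation in which $\Xi_N\to\Xi$, and in which, for each $k$, $y^TFx$ converges off the support of $\Xi$ to a meromorphic function $Z_k$. The product of $p_N$ with any minor of $y^TFx$ is holomorphic, by the Cauchy-Binet and Jacobi formulas. Hence

$$\mathcal P[Z_k]\le\Xi. \tag{9}$$

Call $\zeta$ *regular* if it is almost surely not a point of $\Xi$. All but countably many points are regular. At a regular point $\|F'(\zeta)\|_{3/2}$ is tight, by Cauchy's formula. Proposition 3, applied at regular points, shows that the law of the function $Z_k$ is $\mathsf G_k$-invariant.

### C. The curve is nearly straight

Fix a regular $\zeta_0$ and put $Z_0=Z_k(\zeta_0)$. Move $Z_0$ to $0$ by the group, that is, define the function $K$ by

$$Z_k=(1+Z_0Z_0^\dagger)^{-1/2}(Z_0+K)(1-Z_0^\dagger K)^{-1}(1+Z_0^\dagger Z_0)^{1/2}. \tag{10}$$

By invariance, $Z_0$ has law $\mu_k$, while $K$ is independent of $Z_0$ and rotation invariant. Write $T_k=T[Z_k]$. Then $K(\zeta_0)=0$ and $K'(\zeta_0)=T_k(\zeta_0)$, and $T[K]$ has the same singular values as $T_k$ everywhere.

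**Lemma 2.** *As $k\to\infty$, $\|T_k\|_2^2\to1$ and $\|T_k\|^2\to0$ in $L^1$ of probability times Lebesgue measure on any disc. Moreover $\mathbb E(\Xi-\mathcal P[Z_k])\to0$ vaguely.*

*Proof.* First work at $\zeta_0$. With $\tau=\kappa/k$ we have $T[\tau Z_k]=DT_k\tilde D$, where

$$D^2=\tau(1+Z_0Z_0^\dagger)(1+\tau^2Z_0Z_0^\dagger)^{-1}$$

and $\tilde D$ is defined with $Z_0^\dagger Z_0$. Let $o(1)$ refer to convergence in probability as $k\to\infty$ and then $\kappa\to\infty$. Lemma 1, (7) and Proposition 2 give

$$\|DT_k\tilde D\|_2=1+o(1),\qquad\|DT_k\tilde D\|=o(1),$$

$$k^{-1}\operatorname{Tr}D^2=\tau+(1-\tau^2)\,\mathsf n[\tau Z_0]/\kappa=1+o(1).$$

Since $D^2\le1/\tau$, also $k^{-2}\operatorname{Tr}D^4=o(1)$.

Condition on $Z_0$ and on the singular values of $T_k$, so that $T_k$ is uniformly rotated. By Schur's lemma the conditional mean of $\|DT_k\tilde D\|_2^2$ is

$$\|T_k\|_2^2\,\frac{(\operatorname{Tr}D^2)^2+\varepsilon\operatorname{Tr}D^4}{k^2+\varepsilon k}=(1+o(1))\|T_k\|_2^2 .$$

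Markov's inequality forces $\|T_k\|_2^2\ge1-o(1)$.

Write $T_k=T'+T''$, where $T'$ is the leading term of the singular value decomposition (the leading pair if $\beta=4$). The pairs $(T',T'')$ and $(-T',T'')$ have the same law. So $\|DT_k\tilde D\|\ge\|DT'\tilde D\|$ with conditional probability at least $1/2$. By the trace bounds, $D$ and $\tilde D$ are nearly isometric on a uniformly random subspace of dimension at most two. Hence $\|DT'\tilde D\|=(1+o(1))\|T_k\|$, and $\|T_k\|=o(1)$.

These conclusions hold at every regular point. The mean of $\ell[Z_k(\zeta)]$ is a finite constant, so (6), (8) and (9) give, for $\varphi\ge0$,

$$\mathbb E\int\varphi\|T_k\|_2^2=\pi\,\mathbb E\mathcal P[Z_k](\varphi)\le\pi\,\mathbb E\Xi(\varphi)\le\int\varphi .$$

Together with the lower bound in probability, this gives $\|T_k\|_2^2\to1$ in $L^1$, and both inequalities become equalities in the limit. Finally, $\|T_k\|^2\le\|T_k\|_2^2$ is uniformly integrable. ∎

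The next lemma is deterministic. It is an approximate form of Calabi's rigidity argument [18].

**Lemma 3.** *Let $K$ run through a sequence of meromorphic matrix functions, of any sizes, with $K(0)=0$. Suppose that $\|T[K]\|_2^2\to1$ and $\|T[K]\|^2\to0$ in $L^1_{\rm loc}$. Then $K$ is eventually holomorphic on each disc, and*

$$\|K(\zeta)-\zeta K'(0)\|_2\to0\ \text{ locally uniformly},\qquad\|K'(0)\|_2\to1,\qquad\|K'(0)\|\to0 .$$

*Proof.* On a disc, multiply the vector of all minors of $K$ by a scalar function to get a holomorphic vector $\psi$ without zeros. Then $\partial\bar\partial\log\|\psi\|^2=\|T[K]\|_2^2$. Choose the scalar so that $\log\|\psi\|^2-|\zeta|^2$ is the logarithmic potential of $\|T[K]\|_2^2-1$ restricted to the disc. This potential tends to zero in $L^1$.

By subharmonicity $\psi$ is locally bounded. The kernels $\psi(\zeta')^\dagger\psi(\zeta)$ thus form a normal family. Any limit equals $e^{|\zeta|^2}$ on the diagonal, so it is $e^{\zeta\bar\zeta'}$. Since $K(0)=0$,

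$$\det(1+K^\dagger K)=\frac{\|\psi(\zeta)\|^2\|\psi(0)\|^2}{|\psi(0)^\dagger\psi(\zeta)|^2}\to e^{|\zeta|^2}$$

locally uniformly. So $K$ is holomorphic and bounded, and $\|K'\|\le C\|T[K]\|$. Subharmonicity gives $\|K'\|\to0$ and $\|K\|\to0$ locally uniformly. Consequently $\|K(\zeta)\|_2^2\to|\zeta|^2$.

Averaging over circles, the Taylor coefficients satisfy $\sum_j\|K_j\|_2^2r^{2j}\to r^2$ for every $r$. The claims follow. ∎

### D. Identification of the limit

Take $\zeta_0$ as the origin of the coordinate $\zeta$. By Lemmas 2 and 3, the conclusions of Lemma 3 hold in probability for the function $K$ in (10). Where $K$ is holomorphic, $\mathcal P[Z_k]$ is the zero set of $\det(1-Z_0^\dagger K)$, with multiplicity.

By rotation invariance we may bring $Z_0/k$ to normal form, with singular values $\lambda_i$ that still depend on $k$. The determinant is then

$$\sum_I\pm\Big(\prod_{i\in I}\lambda_i\Big)\Delta_I(kK), \tag{11}$$

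where $\Delta_I$ is a principal minor. For $\beta=4$ it is the square of (11), with $\Delta_I$ the Pfaffian of the block of size $2|I|$.

Condition on the $\lambda_i$ and on the rotation orbit of $K$. Diagonal rotations show that the terms of (11) are orthogonal. For $|I|=j$, $\Delta_I(K)$ is a coordinate of the vector of all minors, or Pfaffians, of that size. This vector has squared norm at most $\|K\|_2^{2j}/j!$. It lies in an irreducible representation of the rotation group, of dimension

$$\binom kj^2\frac{k+1}{(j+1)(k-j+1)},\qquad\binom kj^2,\qquad\binom k{2j}$$

for $\beta=1,2,4$. Schur orthogonality gives $\mathbb E|\Delta_I(kK)|^2\le(C\|K\|_2^2)^jj!$. The terms with $I\not\subset\{1,\dots,n\}$ therefore have total second moment at most

$$\Big(\sum_{i>n}\lambda_i^2\Big)\sum_{j\ge1}(C\|K\|_2^2)^j\,j!\,\frac{\|\lambda\|_{3/2}^{2(j-1)}}{((j-1)!)^{4/3}} . \tag{12}$$

Here we used $e_{j}(\lambda^2)\le e_{j}(\lambda^{3/2})^{4/3}$ for the elementary symmetric functions. The series converges, so (12) tends to zero in probability as $k\to\infty$ and then $n\to\infty$. Cauchy's formula makes this locally uniform in $\zeta$.

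A fixed number of columns of a Haar unitary, multiplied by $\sqrt k$, are Gaussian up to a Gram-Schmidt factor that tends to the identity. By Lemma 3 and Lindeberg's theorem, each fixed corner of $kK(\zeta)$ converges in law to the corresponding corner of $\zeta G$. The bound (12) passes to $G$ by Fatou's lemma. So the limit (3) exists, and $\det(1-Z_0^\dagger K)$ converges in law to $f_\beta$.

Since $f_\beta(0)=1$, Hurwitz's theorem and Lemma 2 show that $\Xi$ has the law of $\zeta_0+\Pi_\beta$. Regular points are dense. Hence $\Pi_\beta$ is translation invariant, and every subsequential limit $\Xi$ has its law. Its intensity is $1/\pi$ by the proof of Lemma 2. With (8), this proves the theorem. ∎

## V. Non-Hermitian many-body Hamiltonians

Let $H=\sum_O\sqrt{p_O}\,g_OO$, where $p$ is a probability distribution on Pauli strings. Condition (H1) is automatic. If

$$\max_Op_O\le N^{-2+c_0},\qquad c_0=1/(2a+1), \tag{13}$$

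then Parseval's identity gives (H2) and (H3) with $\Lambda=N^{c_0}$. The forms in (H4) and (H5) are diagonal in the Pauli basis. At the string $B$, their eigenvalues are $4p\{O:OB\ne BO\}$ and $4p\{O:OB\ne BO^T\}$.

### A. Spin Hamiltonians

**Corollary 3.** *Let $p$ be uniform on the strings that act on exactly $q$ of $n$ spins. There is $c_1>0$ such that the theorem applies when $|q/n-3/4|\le c_1$. The class is A for odd $q$. For even $q$ it is AI$^\dagger$ if $n$ is even, and AII$^\dagger$ if $n$ is odd.*

*Proof.* There are $3^q\binom nq$ strings, so Stirling's formula gives (13). Let $B\neq1$, and pick a site where $B$ acts. With probability $q/n$ the string $O$ acts there too, with a uniform letter. Hence $O$ commutes with $B$, and anticommutes with $B$, each with probability at least $q/(3n)$. This gives (H4).

For $\mathcal C=(\sigma^y)^{\otimes n}$ we have $\mathcal CO^T=(-1)^qO\mathcal C$. So the same lower bound applies in (H5) at every string other than $\mathcal C$. The string $\mathcal C$ is an exact symmetry for even $q$, and has eigenvalue 4 for odd $q$. Finally, $\mathcal C^T=(-1)^n\mathcal C$. ∎

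### B. The SYK model

Let $n$ and $q$ be even, and let $\gamma_I$ be the ordered product of the Majorana operators indexed by $I\subset\{1,\dots,n\}$. Consider

$$H=\binom nq^{-1/2}\sum_{|I|=q}g_I\gamma_I$$

in one parity sector, of dimension $N=2^{n/2-1}$.

**Corollary 4.** *There is $c_1>0$ such that the theorem applies when $|q/n-1/2|\le c_1$. If $4$ divides $q$, the class is AI$^\dagger$ for $n\equiv0$ and AII$^\dagger$ for $n\equiv4\pmod8$. In all other cases it is A.*

*Proof.* In the sector the even monomials are Pauli strings up to phases, and only $I$ and its complement give the same string. Stirling's formula gives (13).

Call a set $I'$ trivial if it is empty or full. If $I'$ is nontrivial, exchange an index in $I'$ with one outside. This shows that each parity of $|I\cap I'|$ has probability at least $q(n-q)/(n(n-1))$, which gives (H4).

For a string $B$, define a sign by $B\gamma_I^TB^{-1}=\pm\gamma_I$. Transposition reverses products, so this sign times $(-1)^{|I|/2}$ is a character of the group of even sets. The sign is thus $(-1)^{|I|/2+|I\cap I'|}$ for some $I'$. Taking $I$ full shows that $|I'|\equiv n/2\pmod2$, and every such $I'$ arises from some $B$.

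Nontrivial $I'$ give eigenvalues bounded below in (H5). A trivial $I'$ occurs exactly when $4$ divides $n$. It gives an exact symmetry if $4$ divides $q$, and eigenvalue 4 otherwise. The fixed space of this symmetry has dimension

$$\tfrac12\sum_j\binom n{4j}=\tfrac12N\big(N+\cos(\pi n/4)\big).$$

This dimension also equals $N(N+\varepsilon)/2$, which determines $\varepsilon$. ∎

### C. Sparse Hamiltonians

Let $p$ be the empirical distribution of $M=\lceil N(\log N)^{2a+7}\rceil$ independent uniform strings. With probability tending to one, the strings define an ensemble of class A satisfying (H1)–(H5) with $\Lambda=\log N$.

Indeed, no string occurs three times, which gives (H3). Hoeffding's inequality and a union bound give (H4) and (H5). Liu's restricted isometry theorem [19] states that, for $M\gg N\log^6N$, with high probability $\sum_Op_O|u^\dagger Ov|^2\le C/N$ for all unit $u,v$. This is (H2).

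## VI. Conclusion

For the ensembles (1) satisfying (H1)–(H5), the single linear equation $H\mathcal C=\mathcal CH^T$ determines the bulk statistics away from the origin. Every other constraint disappears in the limit.

The theorem does not cover non-Gaussian couplings, a nonzero mean, or constraints involving complex conjugation. The exponent $a$ is not optimized, so the ranges in Corollaries 3 and 4 are narrow. The few-body spin chains and Lindbladians of Ref. [3] violate (H2) and remain open. We also do not compute the spacing distributions, or compare $\Pi_4$ with the other two processes after Kramers pairs are identified.

## Appendix A: Proof of Proposition 1

In this appendix every small parameter is a fixed negative power of $\Lambda$, and $a$ is chosen after all of them. An event is *overwhelming* if it fails with probability at most $\exp(-N\Lambda^{-C})$, with an exponent independent of $a$. Since $\Lambda^{2a}\le N$, this is enough for Proposition 1. Put $S(B)=\mathbb EHBH^\dagger$ and $S^*(B)=\mathbb EH^\dagger BH$.

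### 1. The free model

Let $W$ be a Hermitian Gaussian matrix of size $O(N)$. Suppose that its centred part has second moment of bounded norm and obeys (H2), (H3) up to constants. Let $W_{\rm free}$ be obtained by replacing its real Gaussian coefficients by free semicircular variables. We use two results of Bandeira, Boedihardjo and van Handel [12, Theorems 2.1 and 2.8].

- **(F1)** With probability at least $1-e^{-u^2}$, the spectrum of $W$ lies within $C(\mathsf v^{1/2}\log^{3/4}N+u\sqrt{\Lambda/N})$ of that of $W_{\rm free}$.
- **(F2)** The expected resolvents of $W$ and $W_{\rm free}$ at $i\eta$ differ in norm by at most $C\mathsf v^2\eta^{-5}$.

Let $L(z,\eta)=\langle\log(Y^\dagger Y+\eta^2)\rangle$. Then $\partial_\eta L=2m$, $\partial_zL=-\langle R\rangle$ and $\partial_z\partial_{\bar z}L=\rho$. By (H1), $H_{\rm free}$ is a circular element. Its values, marked by the subscript $f$, satisfy

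$$m_f\big((m_f+\eta)^2+t\big)=m_f+\eta,\qquad\langle R\rangle_f=-\frac{\bar z\,m_f}{m_f+\eta}.$$

We have $m_f\le1$, and $t-1\le L_f\le t-1+2\eta$ for $t\le1$. On compact subsets of the open disc, $\langle R\rangle_f=-\bar z+O(\eta)$ and $\rho_f=1+O(\eta)$.

Integrating (F2) gives $|\mathbb EL-L_f|\le C\mathsf v^2\eta^{-4}$. As a function of $g$, $L$ has Lipschitz constant at most $C\mathsf v/(\eta\sqrt N)$. Its derivatives of order $j\ge1$ in $(z,\eta)$ are $O(\eta^{-j})$. Gaussian concentration on a grid, followed by interpolation, gives the *global law*: for any fixed $b'$, with overwhelming probability, $L,m,\langle R\rangle,\rho$ are within $\Lambda^{-b'}$ of their free values for all $|z|\le2$ and $\Lambda^{-b'}\le\eta\le1$. We include this event in $\Omega$, with $b'=2b$.

### 2. Quadratic observables

Let $\hat H=H\oplus H^\sharp$, and define $\hat Y,\hat A_\alpha,\hat S$ accordingly. Let $\mathfrak A$ be the algebra of $2\times2$ block matrices with scalar blocks, required to be block diagonal if $\beta=2$. Both $\hat S$ and $\hat S^*$ fix $\mathfrak A$. By (2), (H4) and (H5),

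$$\|(1-\hat S)B\|_2\ge\|B\|_2/(2\Lambda)\qquad\text{for }B\perp\mathfrak A. \tag{A1}$$

**Lemma A1.** *Let $\vartheta$ be a small parameter and $\mathsf K=\Lambda^{13}\vartheta^{-3}$. For each deterministic Hermitian $D\perp\mathfrak A$ with $\|D\|\le1$, the event $D\le2\vartheta+\mathsf K\hat Y^\dagger\hat Y$ is overwhelming.*

*Proof.* On Fock space, $\hat H_{\rm free}=V+V'^*$. Here $V=\sum\hat A_\alpha\otimes l_\alpha$ and $V'=\sum\hat A_\alpha^\dagger\otimes l'_\alpha$, and $l_\alpha,l'_\alpha$ are free creation operators. For a matrix $B$,

$$V^*BV=\hat S^*B,\qquad V'^*BV'=\hat SB,\qquad V^*BV'=0 .$$

Let $\psi$ be a unit vector and $e=\|\hat Y_{\rm free}\psi\|$. Decompose it orthogonally as $\psi=V\psi_1+V'\psi_2+\psi_\perp$. Then $\psi_2=(z-V)\psi+O(e)$. Substituting into $\|\psi\|^2=1$ gives $\|\psi_1-\bar z\psi\|^2+\|\psi_\perp\|^2=O(e)$. Hence

$$\psi=\bar zV\psi+V'(z-V)\psi+O(\sqrt e).$$

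Write $[B]=(\psi,B\psi)$. The last equation gives $(\psi,BV\psi)=z[\hat S^*B]+O(\sqrt e\|B\|)$. Using it on both sides of $[B]$, for Hermitian $B$, gives

$$[B]=t[\hat S^*B]+t[\hat SB]+(1-2t)[\hat S^*\hat SB]+O(\sqrt e\|B\|).$$

That is, $[\mathcal DB]=O(\sqrt e\|B\|)$, where

$$\mathcal D=t(1-\hat S)^*(1-\hat S)+(1-t)(1-\hat S^*\hat S).$$

By (A1), $\mathcal D\ge t/(4\Lambda^2)$ on $\mathfrak A^\perp$. So $B=\mathcal D^{-1}D$ has $\|B\|_1\le C\Lambda^2N$. By (H2), $\|\hat SB\|$ and $\|\hat S^*B\|$ are at most $\Lambda\|B\|_1/N$. The equation $\mathcal DB=D$ now gives $\|B\|\le C\Lambda^3$. Thus $|[D]|\le C\Lambda^3\sqrt e\le\vartheta+\mathsf Ke^2$.

For $2\vartheta\le r\le2$, consider

$$W(r)=\begin{pmatrix}-1&\hat Y\\\hat Y^\dagger&(r-D)/\mathsf K\end{pmatrix}.$$

In the free model its Schur complement $(r-D)/\mathsf K+\hat Y^\dagger\hat Y$ is at least $\vartheta/\mathsf K$. So the spectrum of $W(r)_{\rm free}$ stays $c\vartheta/\mathsf K$ away from zero. By (F1) on a grid of mesh $c'\vartheta$, with overwhelming probability every $W(r)$ is invertible. The Schur complement is positive at $r=2$. By continuity it is positive at $r=2\vartheta$. ∎

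### 3. The covariance of $\hat Hw$

For $w\in\mathbb C^{2N}$, let $Q(w)=N\hat S(ww^\dagger)$, and let $Q^\circ(w)$ be its component orthogonal to $\mathfrak A$. The component in $\mathfrak A$ is given by the Gram matrix of $w=(w_1,w_2)$, or by its diagonal if $\beta=2$.

**Lemma A2.** *Let $\theta=\Lambda^{-18}$. There is a small parameter $s\le\theta^8$ such that, with overwhelming probability, $\|Q^\circ(w)\|_2\le\theta\sqrt N$ whenever $\|w\|\le2$ and $\|\hat Yw\|\le s^{1/3}$.*

*Proof.* We may take the $A_\alpha$ orthogonal, so that $\|A_\alpha\|_2\le\mathsf v$. For a standard Gaussian Hermitian matrix $\mathsf g$,

$$\mathbb E(\hat S^*\mathsf g)^2=\sum_\alpha\|\hat A_\alpha\|_2^2\,\hat A_\alpha^\dagger\hat A_\alpha\le2\mathsf v^2 .$$

By the noncommutative Khintchine inequality, the set $\{Q(w):\|w\|\le2\}$ has Gaussian width at most $4N\,\mathbb E\|\hat S^*\mathsf g\|\le CN\mathsf v\sqrt{\log N}$. By Sudakov's inequality, the set of $Q^\circ(w)$ contains a $\vartheta\sqrt N$-net of size at most $\exp(CN\mathsf v^2\Lambda/\vartheta^2)$.

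For $a$ large, Lemma A1 thus holds simultaneously for $D=\hat S^*Q_0/(8\Lambda)$ and all net points $Q_0$. If $\|\hat Yw\|^2\le\vartheta/\mathsf K$ and $Q_0$ is the net point nearest to $Q^\circ(w)$, then

$$\|Q^\circ(w)\|_2^2\le2\operatorname{Tr}(Q(w)Q_0)+\vartheta^2N=16\Lambda N\,w^\dagger Dw+\vartheta^2N\le C\Lambda\vartheta N.$$

Choose $\vartheta=\theta^2\Lambda^{-2}$, and then $s$ small enough. ∎

### 4. A volume estimate

A *frame* is a pair $(w_1,w_2)$ of unit vectors, required to be orthogonal if $\beta\ne2$. Define $u_j$ by $w_j=\mathcal C\bar u_j$, and put $B_{ij}=w_iu_j^\dagger$. For $\beta=2$ we use only $B_{12}$. Call the frame *bad* if some $|\operatorname{Tr}B_{ij}|$ or some $N|(\Gamma-\Gamma_\beta)(B_{ij},B_{i'j'})|$ exceeds $\Lambda^{-7}$.

For a uniform frame, $\operatorname{Tr}B_{ij}$ has mean zero. The mean of $N(\Gamma-\Gamma_\beta)(B_{ij},B_{i'j'})$ is $O(1/N)$. Indeed, averaging over frames rotates $\bar{\mathcal C}H\in\mathcal M_N$, and Schur's lemma makes its covariance scalar. By (H2) all these functions are $C\Lambda$-Lipschitz. Concentration on the unitary group shows that frames within $C\theta$ of a bad one have measure at most $\exp(-cN\Lambda^{-16})$.

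Let $\mathcal B$ be the set of $w\in\mathbb C^{2N}$ that are within $\theta$ of a bad frame and satisfy $\|Q^\circ(w)\|_2\le\theta\sqrt N$. Put $d\nu=(N/\pi e)^{2N}dw$. A product of two unit balls has $\nu$-measure at most 1, so orthonormalizing $w$ gives

$$\nu(\mathcal B)\le\exp(CN\theta-cN\Lambda^{-16}).$$

Define

$$I(z)=s^{-2N}e^{2Nt}\int_{\mathcal B}e^{-N\|(\hat H-z)w\|^2/s}\,d\nu .$$

The vector $\hat Hw$ is Gaussian with covariance $Q(w)/N$. Therefore

$$\mathbb EI(z)=\int_{\mathcal B}\frac{\exp\big(-Nt\,[w^\dagger(s+Q(w))^{-1}w-2]\big)}{\det(s+Q(w))}\,d\nu .$$

This is log-convex in $t$. We bound it at $t=0$ and at $t=1$.

On $\mathcal B$ we have $\|Q(w)-1\|_1\le CN\theta$. Since $\log(s+r)\ge-2|r-1|\log(1/s)$ for $r\ge0$, we get $\log\det(s+Q(w))\ge-CN\theta\Lambda$. Hence $\mathbb EI(0)\le\exp(-cN\Lambda^{-16})$.

For $z=1$, insert the factor $e^{Ns(3-\|w\|^2)}\ge1$ and integrate over all $w$. This gives $I(1)\le\exp(3Ns-2NL(1,s))$. Gaussian concentration and $L_f(1,s)\ge0$ give $\mathbb EI(1)\le e^{CNs}$. By log-convexity, and since $t\le1-c$,

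$$\mathbb EI(z)\le\exp(-cN\Lambda^{-16}). \tag{A2}$$

Now suppose that the global law and Lemma A2 hold, and that some bad frame $w^0$ has $\|\hat Yw^0\|\le2s$. Let $\xi$ be Gaussian, with density proportional to $\exp(-N\|\hat Y\xi\|^2/s-N\|\xi\|^2)$. Then $\mathbb E_\xi\|\xi\|^2=2\sqrt s\,m(\sqrt s)\le4\sqrt s$ and $\mathbb E_\xi\|\hat Y\xi\|^2\le2s$.

So $w^0+\xi\in\mathcal B$ on a symmetric set of $\xi$ of probability at least $1/2$. Averaging over $\pm\xi$ removes the cross term, by $\cosh\ge1$. We find

$$I(z)\ge\tfrac12\exp\big(-4Ns+2N[t-1-L(z,\sqrt s)]\big)\ge e^{-CN\sqrt s}.$$

By (A2) and Markov's inequality, with overwhelming probability no such bad frame exists.

Let $\mathcal V$ and $\mathcal U$ be spanned by the right and left singular vectors of $Y$ with singular values at most $s$. Their dimension is at least two, by the global law. Take unit vectors $v\in\mathcal V$ and $u\in\mathcal U$. For $\beta=2$, the pair $(v,\bar u)$ is a frame that is not bad. Otherwise $\mathcal C\bar u\in\mathcal V$, so $v$ and $\mathcal C\bar u$ lie in the span of a frame that is not bad. Polarization gives

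$$|u^\dagger v|\le C\Lambda^{-7},\qquad N|(\Gamma-\Gamma_\beta)(vu^\dagger,v'u'^\dagger)|\le C\Lambda^{-7}$$

for all unit vectors in these subspaces.

Put $\eta_0=s\Lambda^{-8}$. The component of any $v$ orthogonal to $\mathcal V$ has norm at most $\Lambda^{-8}\|\tilde\omega v\|$, and similarly for $u$. With (H2), this proves (4) for rank-one matrices, with $C\Lambda^{-7}$ in place of $\delta$. The singular value decomposition of $\tilde\omega B\omega$ gives the general case. Moving $z$ by at most $\eta_0$ changes the norm $\|\cdot\|_\omega$ by a bounded factor. ∎

## Appendix B: Proof of Proposition 2

### 1. Identities and bounds

Write $\partial_\alpha=\partial/\partial g_\alpha$, and define $\nabla\Phi$ by $\partial_\alpha\Phi=\operatorname{Tr}(A_\alpha\nabla\Phi)$. Under a variation $dY=B$,

$$dP=-PBR-R^\dagger B^\dagger P,\qquad d\tilde P=-RB\tilde P-\tilde PB^\dagger R^\dagger,\qquad dR=-RBR+\tilde PB^\dagger P. \tag{B1}$$

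Gaussian integration by parts in $\mathbb E[\Phi\langle H^\dagger R^\dagger\rangle]$ gives

$$\mathbb E[\Phi\mathcal E]=-\frac1N\mathbb E\,\Gamma(\nabla\Phi,R),\qquad\mathcal E=\langle PS(\tilde P)\rangle-1+\eta m-\bar z\langle R^\dagger\rangle. \tag{B2}$$

Put $q=\partial_zm=\langle PR\rangle=\langle R\tilde P\rangle$. Differentiating in $z$, with $\Phi$ held fixed, gives

$$\mathbb E[\Phi\,\partial_z\mathcal E]=\frac1N\mathbb E\,\Gamma(\nabla\Phi,\tilde PP),\qquad\partial_z\mathcal E=\langle PR\,S(\tilde P)\rangle+\langle PS(R\tilde P)\rangle+\eta q+\bar z\rho. \tag{B3}$$

Decomposing into rank-one matrices, (4) implies on $\Omega$ that

$$\langle MS(\tilde M)\rangle=\langle M\rangle\langle\tilde M\rangle+\frac{\varepsilon}{N^2}\operatorname{Tr}(M\tilde M^\sharp)+O\Big(\frac\delta{N^2}\|M\|_\omega\|\tilde M\|_\omega\Big). \tag{B4}$$

In these two positions the norms mean $\|\omega M\omega\|_1$ and $\|\tilde\omega\tilde M\tilde\omega\|_1$.

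Assume $\eta\le\eta_1$, and put

$$\mu=1+m,\qquad\rho_+=1+2m+\rho,\qquad\Theta=(\mu\rho_+/\eta)^{1/2}.$$

We have $\omega^2P\le P+1$. Both $\omega^2P^2$ and $\omega^2R^\dagger R$ are at most $(P+1)/\eta$. The analogous bounds hold for $\tilde P$ and $RR^\dagger$. The matrix $(P+1)^{1/2}(\tilde P+1)^{1/2}$, which we call a *link*, has squared Hilbert-Schmidt norm $N\rho_+$. The Cauchy-Schwarz inequality gives

$$\|PR\|_\omega,\ \|R\tilde P\|_\omega,\ \|\tilde PP\|_\omega\le N\Theta,\qquad\|PR\|_2^2,\ \|R\tilde P\|_2^2\le N\rho/\eta^2. \tag{B5}$$

By (B1), a derivative of $\operatorname{Tr}(P\tilde P)^p$ cuts one factor into two halves. After one or two cuts we obtain words $M_0\cdots M_j$, whose two ends are such halves and whose interior alternates between $P$ and $\tilde P$. A half of $P$, together with its weight, is $\eta^{-1/2}(P+1)^{1/2}$ times a contraction. The same holds for $\tilde P$. The weighted word is therefore $\eta^{-1}$ times a product of contractions and $j$ links or their adjoints. So

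$$\|M_0\cdots M_j\|_\omega\le(N\rho_+)^{j/2}/\eta\qquad(j\ge2). \tag{B6}$$

We have $\nabla m=-RP/N$ and $\nabla\bar q=(\tilde PP^2-RR^\dagger P)/N$. It follows that $|q|\le\Theta$, and

$$\eta\|\nabla m\|_\omega\le\mu,\quad\eta\|\nabla\bar q\|_\omega\le2\Theta,\quad\eta\|\nabla\rho\|_\omega\le2\rho_+,\quad\eta\|\nabla J\|_\omega\le4\rho_+^2. \tag{B7}$$

Let $\Sigma=\int_\eta^{\eta_1}\mu(\eta')\,d\eta'/\eta'$ and $R_1=R(\eta_1)$. Since $\partial_\eta R=-2RP$, we have $\|R-R_1\|_\omega\le N\Sigma$. By (H2), (H3) and Cauchy-Schwarz, for $a$ large,

$$|\Gamma(B,R_1)|+|\Gamma_\beta(B,R_1)|\le\frac{\Lambda^{1/2}\mathsf v+N^{-1}}{\eta_1}\|B\|_1\le\delta\|B\|_1. \tag{B8}$$

The global law gives $\langle R_1\rangle=-\bar z+O(\eta_1)$. Also $\tilde P^\sharp=P$ when $\varepsilon\ne0$. Hence, on $\Omega$,

$$\mathcal E=m^2-m_*^2+\frac\varepsilon{N^2}\operatorname{Tr}P^2+O\big(\delta\mu^2+\delta\Sigma\big),\qquad|\Gamma(B,R)|\le\Big(\frac1{N\eta}+\delta+\delta\Sigma\Big)\|B\|_\omega. \tag{B9}$$

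For $\beta=4$ the matrix $Y\mathcal C$ is antisymmetric, so the eigenvalues of $P$ are doubly degenerate. Thus $m^2+\varepsilon N^{-2}\operatorname{Tr}P^2\ge m^2/2$ in every case.

### 2. Upper bounds on $m$

The function $\mathbb EL$ is radial and subharmonic in $z$, so $\bar z\,\mathbb E\langle R^\dagger\rangle=-\bar z\partial_{\bar z}\mathbb EL\le0$. Equation (B2) with $\Phi=1$ gives $\mathbb E\langle PS(\tilde P)\rangle\le1$. The integrand is nonnegative, and it is at least $m^2/2-\delta\mu^2$ on $\Omega$. This proves the first claim for $\eta\le\eta_1$. For larger $\eta$, use the global law and $m\le1/\eta$.

From now on let $\eta\ge1/N$. Take $\Phi=\mu^{p-2}$ with $p=\lceil100\log N\rceil$. Then (B2), (B7) and (B9) give

$$\mathbb E\mu^p\le Cp\,\mathbb E[\mu^{p-2}(1+\delta\Sigma)].$$

The complement of $\Omega$ contributes only $N^{Cp}e^{-\sqrt N}$. By the Hölder and Minkowski inequalities, $M_p=\sup_\eta\|\mu\|_{L^p}$ satisfies $M_p^2\le Cp(1+\delta M_p\log N)$. So $M_p\le C\sqrt p$.

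For each $\eta$, it follows that $\mu\le\Lambda$ and $\Sigma\le\Lambda^2$ outside an event of probability $2N^{-100}$. All quantities below are bounded by $N^{20}$, so we omit the contribution of the exceptional events. Put $\gamma=\Lambda^{-4}+1/(N\eta)$.

### 3. The quantities $m$ and $q$

Let $w$ be $1$ or $\rho_+^2$, and let $d=m^2-m_*^2$. Now $\mathcal E=d+O(\gamma\mu)$. Equation (B2) with $\Phi=wd$ gives

$$\mathbb Ewd^2\le C\gamma\,\mathbb Ew|d|\mu+C\gamma^2\,\mathbb Ew\mu^2.$$

Since $\mu^2\le C(1+|d|)$ and $\gamma\le2$, we get $\mathbb Ewd^2\le C\gamma^2\mathbb Ew$. As $\mu|m-m_*|\le C|d|$, this yields

$$\mathbb E\,w\mu^2(m-m_*)^2\le C\gamma^2\,\mathbb Ew,\qquad\mathbb Ew\mu^2\le C\,\mathbb Ew. \tag{B10}$$

The case $w=1$ is the required estimate for $m$. From here on $w=\rho_+^2$.

By (4) and (B5), $\rho\le\delta\Theta$. So (B4) gives $\partial_z\mathcal E=2mq+O(\gamma\Theta)$. Take $\Phi=\rho_+\bar q$ in (B3). By (B5) and (B7), the right side is at most $C\gamma\,\mathbb E\rho_+\Theta^2$. Thus $\mathbb E\rho_+m|q|^2\le C\gamma\eta^{-1}\mathbb Ew\mu$. Using (B10) to replace $m$ by $m_*$, we get

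$$\mathbb E\rho_+|q|^2\le C\gamma\eta^{-1}\,\mathbb Ew. \tag{B11}$$

### 4. Transport of $\rho$ and $J$ across scales

Let $h=(\rho-1)^2+J$ and $\Delta=\sum_\alpha\partial_\alpha\bar\partial_\alpha$. Integration by parts gives

$$\mathbb E\Delta h=\mathbb E\operatorname{Tr}[(z+Y)\nabla h]=O(\delta\eta^{-1}\mathbb Ew). \tag{B12}$$

The bound uses (4), (B7) and $|\operatorname{Tr}YB|\le\eta_0\|B\|_\omega$.

We now compute $\Delta h$. From (B1),

$$\Delta P=R^\dagger S^*(P)R-PS(\tilde P)P,\qquad\partial_\eta P=R^\dagger R-P^2,$$

and similarly for $\tilde P$. By (B4) and (B6), the terms in which both derivatives hit the same factor give $m\partial_\eta\rho+O(\gamma\rho_+/\eta)$ in $\Delta\rho$. They give $m\partial_\eta J+O(\gamma w/\eta)$ in $\Delta J$.

By (B4) and (B5), the remaining part of $\Delta\rho$ is

$$2\operatorname{Re}\langle R^\dagger P\,S(R\tilde P)\rangle=2|q|^2+O(\gamma\rho_+/\eta).$$

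The remaining terms of $\Delta J$ have the form $N^{-1}\langle MS(\tilde M)\rangle$, where the two words have $(2,2)$ or $(1,3)$ links. By (B4)–(B6), they are $O(w/(N\eta^2))$ and $O(\mu^{1/2}w(N\eta)^{-1/2}/\eta)$ respectively. Finally, $\Gamma(\nabla\rho,\nabla\rho)=O(w/(N\eta^2))$. Altogether,

$$\Delta h=m\,\partial_\eta h+4(\rho-1)|q|^2+O(\gamma^{1/2}\mu w/\eta).$$

We have $|\partial_\eta h|\le Cw/\eta$ and $\mathbb Ew\le C(1+\mathbb Eh)$. So (B10)–(B12) give

$$|\partial_\eta\mathbb Eh|\le C\gamma^{1/2}\eta^{-1}(1+\mathbb Eh).$$

At $\eta_1$, the global law and the bound $J\le1/(N\eta_1^4)$ give $\mathbb Eh=o(1)$. Also

$$\int_\eta^{\eta_1}\gamma^{1/2}\,\frac{d\eta'}{\eta'}\le\Lambda^{-1}+2(N\eta)^{-1/2}.$$

Gronwall's inequality completes the proof. ∎

## Appendix C: Proof of Proposition 3

Write $F_l=F(\zeta_l)$ and $Z_l=y^TF_lx$. Tightness follows from (5), and every limit law has $\mathbb E\|Z_l\|_2^{3/2}<\infty$.

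Fix a real $\Phi\in C_c^\infty(\mathcal M_k^n)$ and $W\in\mathcal M_k$. Let $D_l\Phi[B]$ and $\bar D_l\Phi[B]$ be the derivatives of $\Phi$ with respect to $Z_l$ and $Z_l^\dagger$ in the direction $B$. Let $\chi=\chi_0(r^{-2}\sum_l\|F_l\|_2^2)$, where $\chi_0$ is a smooth cutoff equal to 1 on $[0,1]$. Put

$$\mathcal F=\chi\,\mathbb E_{x,y}[\Phi\,xWy^T].$$

Gaussian integration by parts in $H$ gives

$$\mathbb E\operatorname{Tr}(H^\dagger\mathcal F)=\mathbb E\sum_\alpha\operatorname{Tr}(A_\alpha^\dagger\partial_\alpha\mathcal F). \tag{C1}$$

Integrating by parts twice in $x,y$ gives a second expression for $\mathcal F$:

$$\mathcal F=\chi\,\mathbb E_{x,y}\Big[(1+\varepsilon^2)\sum_l\bar D_l\Phi[W]\,F_l^\dagger+\sum_{l,l'}F_l^\dagger\bar y\,\Phi_{ll'}\,x^\dagger F_{l'}^\dagger\Big]. \tag{C2}$$

The entries of the $k\times k$ matrices $\Phi_{ll'}$ are linear combinations of second derivatives of $\Phi$. The factor $1+\varepsilon^2$ arises because $Z_l$ is quadratic in $y$ when $\beta\ne2$.

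Thus $\mathcal F$ is the average of a bounded number of terms $\psi B^\dagger$. Here $\psi$ is $\chi$ times a derivative of $\Phi$. The matrix $B$ is either $F_l$ or a rank-one matrix $F_{l'}x_iy_j^TF_l$, where $x_i,y_j$ are columns.

We estimate these terms for fixed $r$. The complement of $\Omega$ is negligible, because of the cutoff. On the support of $\chi$, both $\|\tilde\omega F_l\|_2$ and $\|F_l\omega\|_2$ are bounded. Since $dF_l=-Nm_*F_l\,dH\,F_l$, we have $\|\nabla\psi\|_\omega=O(N)$. For rank-one $B$ we have $\|B\|_\omega=O(1)$. Both bounds hold in every moment over $x,y$.

For $B=F_l$, split off $R(z+\zeta_l/\sqrt N,\eta_1)/(Nm_*)$, to which (B8) applies. Because $\eta_1\le\eta_0$, the remainder has weighted norm at most $C\|F_l\|_1$. By (5), $\delta\|F_l\|_1$ tends to zero in mean on $\Omega$.

*Left side of (C1).* By (4), the rank-one terms contribute $O(\delta)$. By (4) and the global law, $\operatorname{Tr}F_l=-\bar z/m_*+o(1)$ in mean. Hence $\operatorname{Tr}(HF_l)=(1-t)/m_*+o(1)=m_*+o(1)$. The left side is therefore

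$$(1+\varepsilon^2)\,m_*\,\mathbb E\chi\sum_l\bar D_l\Phi[W]+o(1).$$

*Right side of (C1).* Each $B^\dagger$ is antiholomorphic in $H$, so $\psi B^\dagger$ contributes $\Gamma(\nabla\psi,B)$. By (4), (B8) and the bounds above, replacing $\Gamma$ by $\Gamma_\beta$ costs $O(\delta\log N)=o(1)$.

After this replacement, return from (C2) to the definition of $\mathcal F$. The right side becomes the mean holomorphic derivative of $\chi\Phi$ in the direction $dH=(1+\varepsilon^2)xWy^T/N$. In this direction $dZ_l=-(1+\varepsilon^2)m_*Z_lWZ_l$. The derivative of $\chi$ contributes at most

$$\frac CN\,\mathbb E\|\nabla\chi\|_2\le Cr\,\mathbb P\Big(\sum_l\|F_l\|_2^2\ge r^2\Big)\le Cr^{-1/2}+o(1).$$

Let $N\to\infty$ and then $r\to\infty$. Every limit law satisfies

$$\mathbb E\sum_l\big(\bar D_l\Phi[W]+D_l\Phi[Z_lWZ_l]\big)=0.$$

Adding the complex conjugate shows that the derivative of $\Phi$ along the field $W^\dagger+ZWZ$ has mean zero.

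This extends to all smooth functions on the product of Grassmannians. Indeed, a cutoff at $\sum_l\|Z_l\|_2^2\approx r^2$ has derivative $O(r)$ along the field, on an event of probability $O(r^{-3/2})$. The limit law is thus invariant under the flows of these fields, and they generate the action of $\mathsf G_k$. ∎

## Appendix D: The three processes are distinct

Every point of $\Pi_4$ has even multiplicity. The Ginibre process is simple, and it has two points in a disc of radius $r$ with probability $O(r^6)$. We show that

$$\mathbb P\big(\Pi_1\{|\zeta|<r\}\ge2\big)\ge c\,r^6\log(1/r) \tag{D1}$$

for small $r$. This is the logarithm found for $2\times2$ matrices in Ref. [3].

The measure $\mu_k$ is invariant under inversion. So, for $\beta=1$ and finite $k$, the numbers $s_i=1/\lambda_i$ have density proportional to

$$\prod_{i<j}|s_i^2-s_j^2|\,\prod_is_i\,(1+s_i^2/k^2)^{-k-1}.$$

In the limit $\lambda_3>0$, by (7) and Proposition 2. Hence the event $\{s_3<C,\ \sum_{i\ge3}s_i^{-2}<C\}$ has positive probability for large $C$. On this event, the conditional density of $s_1<s_2$ is at least $c\,s_1s_2(s_2^2-s_1^2)$ near the origin, uniformly in $k$. This lower bound passes to the limit.

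Taking a Schur complement in (3) gives

$$s_1s_2f_1(\zeta)=\tilde f(\zeta)\det\big[\operatorname{diag}(s_1,s_2)-\zeta G_2-\zeta^2B(\zeta)\big].$$

Here $\tilde f(0)=1$, and $B$ is a symmetric $2\times2$ matrix, holomorphic near $0$. Neither depends on $s_1,s_2,G_2$. Their limits exist because the determinants in (3) are quadratic polynomials in the entries of $G_2$, whose coefficients must converge. With positive probability, $B$ is bounded and $\tilde f$ has no zero on a fixed small disc.

Let $r\le\tau\le c$, and impose

$$\tau\le s_2<2\tau,\qquad s_1\le cr^2/\tau,\qquad|G_{11}|\le cr/\tau,\qquad|G_{22}|\le1\le|G_{12}|.$$

For $c$ small, the term $-\zeta^2G_{12}^2$ dominates the determinant on $|\zeta|=r$. Rouché's theorem gives two zeros inside. The event has probability at least $c'\tau^4(r^2/\tau)^2(r/\tau)^2=c'r^6$. Summing over dyadic $\tau$ proves (D1).

Finally, take $s_1\ll r$, with $s_2$ and $|G_{11}|$ of order one. The same formula then gives exactly one zero in the disc. So $\Pi_1$ also differs from $\Pi_4$. ∎
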